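# Optimal Rates for Generalised Optimiser–Sampler Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Akyildiz (2026) couple an arbitrary optimiser to an arbitrary diffusion sampler in order to minimise losses with intractable gradients. We determine, up to a logarithmic factor, the best convergence rate that a time-homogeneous pair of this kind can guarantee for maximum marginal likelihood estimation. We take the loss to be $\mu$-strongly convex and the posteriors to be well conditioned on $\mathbb R^d$, and we limit the sampler to Brownian speed. The optimal rate is then $\mu^{\max\{1/2,(d-2)/(d+2)\}}$. Square-root acceleration is therefore available exactly up to dimension six, and no polynomial acceleration survives once $d\ge2\log(1/\mu)$. The impossibility result allows any number of auxiliary variables and arbitrarily fast optimisers. The optimal exponent is attained by gradient flow coupled to a thermostat with state-dependent coefficients. State dependence cannot be dispensed with: linear samplers give a rate of order $\mu$ in every dimension, whatever the optimiser.

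## 1 Introduction

Particle methods for maximum marginal likelihood estimation (MMLE) move the parameter and a cloud of latent samples at the same time. The basic example is particle gradient descent (PGD; Kuntz et al., 2023), whose mean-field limit converges at rate $\mu$ on $\mu$-strongly log-concave models (Caprio et al., 2025). Later methods add momentum to the optimiser, the sampler, or both (Lim et al., 2024).

Zhang and Akyildiz (2026) place these methods in a single framework. Their optimiser is a general differential equation, and their sampler can be any diffusion from the recipe of Ma et al. (2015). They prove exponential convergence under a joint contractivity condition and report empirical gains from momentum and higher-order Langevin dynamics. Their results leave open how much the rate can gain from all this freedom.

We answer this question for time-homogeneous dynamics. Our contributions are as follows.

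**(C1)** We prove that no optimiser–sampler pair guarantees a rate better than order $\mu^{\beta_d}$, where $d$ is the latent dimension and
$$\beta_d:=\max\Big\{\frac12,\ \frac{d-2}{d+2}\Big\}.$$
This holds even for local convergence with an arbitrary prefactor.

**(C2)** We identify two regimes in which PGD is already optimal. For linear samplers, which include the underdamped and higher-order Langevin diffusions, it is optimal up to an absolute constant. For $d\ge2\log(1/\mu)$, it is optimal among all pairs up to a factor of order $\log^2(1/\mu)$.

**(C3)** We construct a pair within the framework that converges globally and attains the rate $\mu^{\beta_d}$, up to a logarithmic factor, in every fixed dimension.

Section 2 describes the problem and earlier work. Section 3 defines the algorithms and the notion of rate. Section 4 gives the impossibility results and Section 5 the matching construction. All proofs are in Appendix A.

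### 1.1 Notation

Parameters lie in $\Theta=\mathbb R^{d_\theta}$ and latent variables in $\mathsf X=\mathbb R^d$. The auxiliary spaces $\mathsf M$ and $\mathsf V$ are Euclidean, of any finite dimension. Superscripts on $\theta$, $x$, $v$ and other vectors denote coordinates. We use $\|\cdot\|$ for Euclidean and spectral norms, and write $\pi(f)=\int f\,\mathrm d\pi$. Relative entropy is $\mathrm{KL}$, and relative Fisher information is $I(\nu|\pi)=\int\|\nabla\log(\nu/\pi)\|^2\mathrm d\nu$. Throughout, $0<\mu\le10^{-5}$ and $d_\theta\ge1$ is arbitrary.

## 2 Background

### 2.1 Maximum Marginal Likelihood Estimation

For fixed data $y$, a latent variable model is described by its energy $E(\theta,x)=-\log p_\theta(x,y)$. The loss, the posterior and the gradient are
$$\ell(\theta)=-\log\int e^{-E(\theta,x)}\mathrm dx,\qquad \pi_\theta(x)=e^{\ell(\theta)-E(\theta,x)},\qquad \nabla\ell(\theta)=\pi_\theta\big(\nabla_\theta E(\theta,\cdot)\big).$$
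We study models for which optimisation and sampling are each strongly convex problems.

**A1** (Models). *The class $\mathcal E_\mu$ consists of the smooth energies that satisfy, everywhere,*
$$\tfrac12I\preceq\nabla_x^2E\preceq2I,\qquad\|\nabla_x\nabla_\theta E\|\le1,\qquad\|\nabla_\theta^2E\|\le2,\qquad\nabla^2\ell\succeq\mu I.$$

We write $\theta_\star$ for the minimiser of $\ell$. Joint $\mu$-strong convexity of $E$ implies the last condition, but we do not require it. Small $\mu$ allows most of the information about $\theta$ to be missing, which is the regime where EM is slow (Dempster et al., 1977).

Under A1 we have $\nabla^2\ell\preceq2I$. Each posterior also satisfies the Poincaré, log-Sobolev and Talagrand inequalities (Bakry et al., 2014):
$$\operatorname{Var}_{\pi_\theta}f\le2\pi_\theta(\|\nabla f\|^2),\qquad\mathrm{KL}(\nu|\pi_\theta)\le I(\nu|\pi_\theta),\qquad W_2^2(\nu,\pi_\theta)\le4\,\mathrm{KL}(\nu|\pi_\theta).\tag{1}$$

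### 2.2 Related Work

The closest results are convergence guarantees. Caprio et al. (2025) analyse PGD under an extended log-Sobolev inequality, and their argument gives a rate of order $\mu$ on $\mathcal E_\mu$. Lim et al. (2024) prove exponential convergence of a momentum variant under the same inequality. Monmarché (2026) obtains a square-root rate for mean-field underdamped Langevin dynamics, assuming displacement convexity, which A1 does not provide. We know of no earlier guarantee better than order $\mu$ for a time-homogeneous pair on $\mathcal E_\mu$, and of no impossibility result covering all such pairs.

Sharrock and Akyildiz (2026) remove the lag between particles and posterior by giving the sampler the velocity $\dot\theta$ and a model-specific transport field. Their method lies outside the framework studied here. The same field appears in our analysis, but our algorithm never computes it.

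Limits to acceleration are known for optimisers with exact gradients (Muehlebach and Jordan, 2020) and for samplers with a fixed target (Eberle and Lörler, 2024; Bou-Rabee, 2026). Our treatment of a general optimiser adapts the gain-margin argument of Tannenbaum (1980), which Ugrinovskii et al. (2023) and Wu et al. (2024) applied to exact-gradient methods. We combine it with linear response, under which the autocovariance of the score acts as a friction (Sivak and Crooks, 2012).

Our sampler is a generalised Nosé–Hoover thermostat (Kusnezov et al., 1990). It is close to the self-repelling diffusions of Benaïm and Gauthier (2017) and to the Stein- and score-based repulsive samplers of Ye et al. (2020) and Hu et al. (2026). Those works treat a fixed target. Our contribution is to show that such a mechanism accelerates the coupled optimisation, at the best possible exponent.

## 3 Optimiser–Sampler Pairs

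### 3.1 The mean-field dynamics

Let $\vartheta_t=(\theta_t,m_t)\in\Theta\times\mathsf M$ be the optimiser state. Let $Z_t=(X_t,V_t)\in\mathsf X\times\mathsf V$ be the sampler state, with law $\nu_t$. The time-homogeneous form of the system of Zhang and Akyildiz is
$$\mathrm d\vartheta_t=\Psi(\vartheta_t,G_t)\,\mathrm dt,\qquad\mathrm dZ_t=b_{\theta_t}(Z_t)\,\mathrm dt+\sigma_{\theta_t}(Z_t)\,\mathrm dB_t,\qquad G_t:=\mathbb E\,\nabla_\theta E(\theta_t,X_t).\tag{2}$$

To specify the sampler, choose $g(x,v)$ with $\int e^{-g(x,v)}\mathrm dv$ finite and independent of $x$, and put $H=E+g$. Choose also a positive semidefinite matrix field $\mathrm D_\theta(z)$ and a skew-symmetric matrix field $\mathrm Q_\theta(z)$. Then set
$$b_\theta=-(\mathrm D_\theta+\mathrm Q_\theta)\nabla_zH+\nabla_z\cdot(\mathrm D_\theta+\mathrm Q_\theta),\qquad\sigma_\theta\sigma_\theta^\top=2\mathrm D_\theta,\tag{3}$$
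where the divergence is taken along rows. The extended target $\bar\pi_\theta\propto e^{-H(\theta,\cdot)}$ has $x$-marginal $\pi_\theta$.

A *pair* is a choice of $(\Psi,g,\mathrm D,\mathrm Q,\sigma)$. It may depend on $\mu$, $d$ and $d_\theta$, and is fixed before the model. We call it *admissible* if it satisfies the next two assumptions.

**A2** (Optimiser). *The map $\Psi$ is continuous, is differentiable at the origin, and satisfies $\Psi((\theta,0),0)=0$ for every $\theta$.*

Thus an optimiser at rest stays at rest when it receives a zero gradient. No bound is placed on its speed.

**A3** (Sampler). *For every $E\in\mathcal E_\mu$, the coefficients (3) are locally Lipschitz in $(\theta,z)$. For every fixed $\theta$, the sampler started from $\bar\pi_\theta$ is non-explosive and stationary, and*
$$\mathbb E\|X_t-X_0\|^2\le4d\,t\qquad\text{for all }t\ge0.\tag{4}$$

Some normalisation is needed, since a change of clock would otherwise give any rate. Condition (4) says that the latent variable moves no faster than a Brownian motion. It does not constrain the auxiliary variables.

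**Definition 1.** A pair has *rate* $r>0$ if, for every $E\in\mathcal E_\mu$, there are $M,\delta>0$ with the following property. Whenever $\|\theta_0-\theta_\star\|\le\delta$, system (2) with $\vartheta_0=(\theta_0,0)$ and $\nu_0=\bar\pi_{\theta_0}$ has a global solution such that
$$\|\theta_t-\theta_\star\|\le Me^{-rt}\|\theta_0-\theta_\star\|\qquad\text{for all }t\ge0.$$
We denote by $r_\star(\mu,d)$ the supremum of the rates of admissible pairs.

**Remark 1.** This requirement is weak, which makes an impossibility result strong. It is local, the sampler starts in equilibrium, and $M$ and $\delta$ may depend on the model.

When $g$ does not depend on $x$, (1) gives $W_2(\bar\pi_{\theta_0},\bar\pi_{\theta_\star})\le2\|\theta_0-\theta_\star\|$. The contraction estimate in Theorem 2 of Zhang and Akyildiz, with exponent $\rho$, then implies the inequality above with $r=\rho$. Hence $r_\star$ limits any extension of that theorem to $\mathcal E_\mu$ for such admissible pairs, however it is proved. ◇

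### 3.2 Existing methods as special cases

We call a sampler *linear* if $g$ is quadratic and $\mathrm D_\theta,\mathrm Q_\theta,\sigma_\theta$ do not depend on $z$. Its drift is then affine whenever the target is Gaussian.

**PGD.** The optimiser is gradient flow and the sampler is the overdamped Langevin diffusion. This sampler is linear, and reversibility gives $\mathbb E\|X_t-X_0\|^2\le2d\,t$.

**Momentum and higher-order methods.** The unit-mass underdamped diffusion and the third-order diffusion of Mou et al. (2021), as used by Zhang and Akyildiz, are linear. In both, $\dot X_t$ is standard Gaussian in equilibrium. Together with (1), this gives $\mathbb E\|X_t-X_0\|^2\le d\min\{t^2,8\}\le4d\,t$ for every choice of friction. The heavy-ball optimiser satisfies A2.

**Adaptive optimisers.** The time-homogeneous forms of RMSProp and Adam satisfy A2 when their regularisation constant is positive.

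## 4 Analysis

Our hard models add a small ripple to a Gaussian posterior. Fix $\omega\in\mathbb R^d\setminus\{0\}$ and $h\in[\mu,2\mu]$. Let
$$\chi(\tau)=\frac{\sin(\|\omega\|\tau)}{\|\omega\|},\qquad\phi(x)\in\Big\{0,\ \frac{\cos(\omega\cdot x)}{2\|\omega\|},\ \frac{\sin(\omega\cdot x)}{2\|\omega\|}\Big\}.$$
The associated *test model* is
$$E(\theta,x)=\frac{\|x\|^2}2+\chi(\theta^1)\phi(x)+\log\int e^{-\|x'\|^2/2-\chi(\theta^1)\phi(x')}\mathrm dx'+\frac h2(\theta^1)^2+\frac\mu2\sum_{i\ge2}(\theta^i)^2.\tag{5}$$
Its loss is the sum of the last two terms, so $\theta_\star=0$.

Every test model belongs to $\mathcal E_\mu$. Indeed, $\|\chi\nabla^2\phi\|\le\frac12$ and $\|\chi'\nabla\phi\|\le\frac12$, while by (1)
$$|\partial_{\theta^1}^2E|=\big|h+\chi''\,(\phi-\pi_\theta(\phi))+(\chi')^2\operatorname{Var}_{\pi_\theta}\phi\big|\le h+1+\tfrac12.$$

At $\theta=0$ every test model has $\nabla_xE=x$. They therefore share a single stationary sampler $(X^\circ_t)$, whose marginals are standard Gaussian. Define
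$$c_\phi(t)=\operatorname{Cov}\big(\phi(X^\circ_0),\phi(X^\circ_t)\big),\qquad u_\phi(s)=s\int_0^\infty e^{-st}c_\phi(t)\,\mathrm dt.$$
Our first result eliminates the optimiser from the problem.

**Proposition 1** (Lag bound). *If an admissible pair has rate $r$, then $u_\phi(r/4)\le4\mu$ for every $\phi$ as above.*

The proof is in Appendix A.1. It remains to show that no sampler can make $u_\phi$ small for all ripples at once.

**Theorem 1** (Limits on the rate). *Suppose an admissible pair has rate $r$.*

*(i) In every dimension, $r\le405\min\{\sqrt\mu,\ d^2\mu^{(d-2)/(d+2)}\}$.*

*(ii) If $d\ge2\log(1/\mu)$, then $r\le1600\,\mu\log^2(1/\mu)$.*

*(iii) If the sampler is linear, then $r\le3500\,\mu$.*

The proof is in Appendix A.2. Each test model has a quadratic loss with condition number at most 2 and posteriors with condition number at most 3. The obstruction thus comes from the coupling of the two problems.

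**Remark 2.** The exponent has a simple heuristic explanation. Under diffusive motion, a ripple of unit slope and wavelength $\delta$ has integrated autocovariance of order $\delta^4$, which limits the rate to $\mu\delta^{-4}$. A sampler can cancel this contribution only by returning to cells of width $\delta$ that it has already visited. At Brownian speed this takes time $\delta^{2-d}$. The two time scales agree when $\delta^{d+2}=\mu$, and the rate is then $\mu^{(d-2)/(d+2)}$. ◇

## 5 A New Algorithm

### 5.1 Particle Gradient Descent with a Fourier Thermostat

Put $\bar d=\max\{d,6\}$ and
$$R=\sqrt{8\log(1/\mu)},\qquad\Omega=\mu^{-1/(\bar d+2)},\qquad\Xi=\{\omega\in R^{-1}\mathbb Z^d:\|\omega\|\le2\Omega\}.$$
Note that $\mu\Omega^4=\mu^{\beta_d}$. Define amplitudes $\kappa_\omega>0$ by
$$\kappa_\omega^2=\frac{(1+\|\omega\|^2)^{-2}}{\Sigma},\qquad\Sigma=\sum_{\omega\in\Xi}(1+\|\omega\|^2)^{-3},\qquad\text{so that}\quad\sum_{\omega\in\Xi}\frac{\kappa_\omega^2}{1+\|\omega\|^2}=1.\tag{6}$$

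Let $w_1,\dots,w_n$ list the vector fields $\kappa_\omega\cos(\omega\cdot x)e_i$ and $\kappa_\omega\sin(\omega\cdot x)e_i$, for $\omega\in\Xi$ and $i\le d$. Let $\mathsf W(x)$ be the $d\times n$ matrix with these columns. Writing $\mathcal S_\theta w=\nabla\cdot w-w\cdot\nabla_xE(\theta,\cdot)$ for the Stein operator, we consider
$$\begin{aligned}\mathrm d\theta_t&=-\eta\,G_t\,\mathrm dt,\\ \mathrm dX_t&=\big[-\nabla_xE(\theta_t,X_t)+\mathsf W(X_t)V_t\big]\mathrm dt+\sqrt2\,\mathrm dB_t,\\ \mathrm dV_t^j&=\big[\mathcal S_{\theta_t}w_j(X_t)-\lambda V_t^j\big]\mathrm dt+\sqrt{2\lambda}\,\mathrm d\tilde B_t^j,\qquad j=1,\dots,n,\end{aligned}\tag{7}$$
with independent Brownian motions. This is (2)–(3) with
$$g=\tfrac12\|v\|^2,\qquad\mathrm D=\begin{pmatrix}I&0\\0&\lambda I\end{pmatrix},\qquad\mathrm Q=\begin{pmatrix}0&-\mathsf W(x)\\\mathsf W(x)^\top&0\end{pmatrix}.$$

An underdamped particle carries one velocity, which lets the cloud keep up with translations of the posterior. Here each particle carries a velocity field $\mathsf W(\cdot)V_t$, which lets the cloud keep up with deformations as well.

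### 5.2 Convergence and Optimality

We measure progress by the excess free energy
$$\mathcal F_t=\ell(\theta_t)-\ell(\theta_\star)+\mathrm{KL}(\nu_t|\bar\pi_{\theta_t})\ \ge\ \tfrac\mu2\|\theta_t-\theta_\star\|^2.$$

**Theorem 2** (Accelerated convergence). *There are constants $c_d,C_d>0$, depending only on $d$, such that the following holds for every $E\in\mathcal E_\mu$ with*
$$\lambda=c_dR^{-(d+4)}\mu^{\beta_d},\qquad\eta=4\lambda/\mu.$$

*(i) For fixed $\theta$, the sampler in (7) preserves $\bar\pi_\theta$, and in equilibrium $\mathbb E\|X_t-X_0\|^2\le C_d\,t$.*

*(ii) Suppose $\mathcal F_0<\infty$ and $\int e^{k\|z\|}\mathrm d\nu_0<\infty$ for all $k$. Then (7) has a unique global solution, $\mathcal F_t$ is non-increasing, and $\mathcal F_t\le e^{-\min\{\mu/5,\,2\lambda\}t}\mathcal F_0$.*

*(iii) If such a solution has $\mathcal F_{t_0}\le\mu^{3/2}$, then*
$$\mathcal F_t\le\tfrac53\,e^{-4\lambda(t-t_0)/5}\,\mathcal F_{t_0}\qquad\text{for all }t\ge t_0.$$

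The proof is in Appendix A.3. By (ii), every such solution eventually enters the regime of (iii). Theorems 1 and 2 together give our main result, proved in Appendix A.4.

**Theorem 3** (Optimal rate). *For every $d\ge1$ there is $c_d'>0$ such that, for all $\mu\le10^{-5}$ and all $d_\theta$,*
$$\frac{c_d'\,\mu^{\beta_d}}{\log^{(d+4)/2}(1/\mu)}\ \le\ r_\star(\mu,d)\ \le\ 405\,d^2\mu^{\beta_d}.$$
*Moreover, PGD has rate $\mu/10$ in every dimension. The optimal rate over pairs with a linear sampler therefore lies between $\mu/10$ and $3500\,\mu$.*

## 6 Conclusion

We have found the optimal convergence exponent of time-homogeneous optimiser–sampler dynamics on $\mathcal E_\mu$. With a linear sampler, no optimiser improves the worst-case order of PGD. A state-dependent skew-symmetric matrix does improve it, and plain gradient flow is then enough. The gain is quadratic up to dimension six and fades as the dimension grows.

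### 6.1 Limitations and Future Work

The results concern continuous-time mean-field dynamics and do not count arithmetic operations. The thermostat has many auxiliary variables and its drift can be large, so discretisation and finite-particle errors need a separate study. Its accelerated rate is proved only once $\mathcal F_t\le\mu^{3/2}$. The critical dimension refers to the speed limit (4) and the smoothness in A1, and a logarithmic gap remains in Theorem 3.

Theorem 1 does not cover time-dependent optimisers, including nested loops. Periodic feedback is known to evade some gain-margin limits (Khargonekar et al., 1985). The test models are not jointly convex in general, so the theorem also leaves room for faster rates under that stronger assumption.

# Appendix

## A Proofs of main results

### A.1 Proof of Proposition 1

We first prove a linear-response formula. It needs no mixing or ellipticity.

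**Lemma A.1.** *Fix a test model and $T<\infty$. There is a function $\gamma$, with $\gamma(\epsilon)\to0$ as $\epsilon\to0$, such that the following holds. Let $t\le T$, and let $(\theta_\tau)_{\tau\le t}$ be a $C^1$ path with $\|\theta_\tau\|\le\epsilon$. Suppose the sampler driven by this path from $Z_0\sim\bar\pi_{\theta_0}$ does not explode. Then*
$$\Big|\mathbb E\phi(X_t)-\pi_{\theta_t}(\phi)-\int_0^tc_\phi(t-\tau)\dot\theta^1_\tau\,\mathrm d\tau\Big|\le\gamma(\epsilon)\int_0^t|\dot\theta^1_\tau|\,\mathrm d\tau.$$

*Proof.* For a piecewise continuous parameter path, let $P_{\tau,t}$ be the transition operator of the sampler, killed at explosion. Let $P^\circ_t$ be the semigroup for $\theta\equiv0$.

We use the standard stability property of SDEs with locally Lipschitz coefficients. If parameter paths converge uniformly and the limiting solution does not explode, then the solutions converge in probability, uniformly on $[0,T]$. This follows by stopping on leaving a large ball and applying Grönwall's lemma.

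Since $\phi$ is bounded and Lipschitz, it follows that
$$\sup\|P_{\tau,t}\phi-P^\circ_{t-\tau}\phi\|_{L^1(\bar\pi_0)}\to0\qquad\text{as }\epsilon\to0,\tag{8}$$
where the supremum is over $\tau\le t\le T$ and over paths bounded by $\epsilon$. To see this, take any sequence of such paths with $\epsilon\to0$, shift time so that $\tau=0$, and use dominated convergence.

Now take a partition $0=t_0<\dots<t_N=t$, and freeze the given path at $\theta_{t_{k-1}}$ on $[t_{k-1},t_k)$. For this step path, invariance gives $\bar\pi_{\theta_{t_{k-1}}}P_{t_{k-1},t}=\bar\pi_{\theta_{t_{k-1}}}P_{t_k,t}$. Telescoping yields the exact identity
$$\bar\pi_{\theta_0}(P_{0,t}\phi)-\pi_{\theta_t}(\phi)=\sum_{k=1}^N\big(\bar\pi_{\theta_{t_{k-1}}}-\bar\pi_{\theta_{t_k}}\big)(P_{t_k,t}\phi).$$

The density $\mathrm d\bar\pi_\theta/\mathrm d\bar\pi_0$ depends only on $(\theta^1,x)$. Its $\theta^1$-derivative is $-(\phi-\pi_0(\phi))+O(\epsilon)$, uniformly in $x$. By (8), the $k$th summand is therefore
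$$(\theta^1_{t_k}-\theta^1_{t_{k-1}})\big(c_\phi(t-t_k)+o(1)\big)\qquad\text{as }\epsilon\to0,$$
uniformly in $k$, the partition and the path. Let the mesh tend to zero, using stability on the left and continuity of $c_\phi$ on the right. ∎

**Step 1: linearisation.** Fix a test model. Its gradient estimate has $G^i_t=\mu\theta^i_t$ for $i\ge2$, and
$$G^1_t=h\theta^1_t+\chi'(\theta^1_t)\big(\mathbb E\phi(X_t)-\pi_{\theta_t}(\phi)\big).$$
Substituting the coordinates $i\ge2$ into $\Psi$ gives $\dot\vartheta_t=\tilde\Psi(\vartheta_t,G^1_t)$, where $\tilde\Psi$ is the same for all test models. By A2,
$$\tilde\Psi(\vartheta,G^1)=A\vartheta+pG^1+o(\|\vartheta\|+|G^1|)$$
for some matrix $A$ and vector $p$. Let $\mathsf e$ be the first basis vector of $\Theta\times\mathsf M$. Since $\tilde\Psi(\alpha\mathsf e,0)=0$ for all $\alpha$, we have $A\mathsf e=0$.

Take the solution of Definition 1 with $\vartheta_0=\alpha\mathsf e$ and $\alpha>0$ small. Fix $T$ and put $L_t=\alpha+\int_0^t\|\dot\vartheta_\tau\|\mathrm d\tau$. While $L_t$ is below a fixed small threshold, Lemma A.1 gives $G^1_t=O(L_t)$, and hence $\dot L_t=O(L_t)$. Grönwall's lemma shows that $L_T=O(\alpha)$. A second application of Lemma A.1 gives, uniformly on $[0,T]$,
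$$\dot\vartheta_t=\alpha hp+\int_0^t\big[A+(h+c_\phi(t-\tau))\,p\mathsf e^\top\big]\dot\vartheta_\tau\,\mathrm d\tau+o(\alpha).$$

The kernel is bounded. By Grönwall's lemma again, $\vartheta_t/\alpha\to y_t$ as $\alpha\to0$, where $y_0=\mathsf e$ and
$$\dot y_t=hp+\int_0^t\big[A+(h+c_\phi(t-\tau))\,p\mathsf e^\top\big]\dot y_\tau\,\mathrm d\tau.\tag{9}$$
The solution of (9) grows at most exponentially. Since $T$ was arbitrary, Definition 1 gives $|y^1_t|\le Me^{-rt}$ for all $t$.

**Step 2: an omitted interval.** The function
$$\mathcal T_h(s)=1-s\int_0^\infty e^{-st}y^1_t\,\mathrm dt$$
is holomorphic on $\mathbb H=\{\operatorname{Re}s>-r\}$, is real on the real axis, and has $\mathcal T_h(0)=1$. For large $\operatorname{Re}s$ it is minus the Laplace transform of $\dot y^1$. Transforming (9) gives
$$\mathcal T_h\,\big(1+K(h+u_\phi)\big)=hK,\qquad K(s):=-\mathsf e^\top(sI-A)^{-1}p.$$

The rational function $K$ depends only on the optimiser. It is not identically zero, because $\mathcal T_h$ is not. By the identity theorem,
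$$\frac h{\mathcal T_h}-h=\frac1K+u_\phi\qquad\text{on }\{\operatorname{Re}s>0\}.\tag{10}$$
The right side does not involve $h$. The left sides, for $h\in[\mu,2\mu]$, therefore all equal one meromorphic function $\Phi_\phi$ on $\mathbb H$, with $\Phi_\phi(0)=0$.

Since $\mathcal T_h$ has no poles, $\Phi_\phi+h$ has no zeros. Thus $\Phi_\phi$ omits the whole interval $[-2\mu,-\mu]$.

**Step 3: Harnack's inequality.** It follows that $(\Phi_\phi+\mu)/(\Phi_\phi+2\mu)$ is holomorphic on $\mathbb H$ and omits $(-\infty,0]$. Its principal square root $q$ has positive real part, is real on the real axis, and satisfies $q(0)^2=\frac12$. Harnack's inequality in the half-plane gives
$$\frac r{r+s}\le\frac{q(s)}{q(0)}\le\frac{r+s}r\qquad\text{for }s>0.$$
At $s=r/4$ we obtain $q^2\in[8/25,\,25/32]$, and so
$$\Phi_\phi(r/4)+2\mu=\frac\mu{1-q(r/4)^2}\in[\mu,5\mu].$$
The same holds for $\phi=0$. By (10), $u_\phi(r/4)=\Phi_\phi(r/4)-\Phi_0(r/4)\le4\mu$. ∎

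### A.2 Proof of Theorem 1

Add the functions $u_\phi$ for the cosine and sine ripples of frequency $\omega$, and multiply by $4\|\omega\|^2$. The result is
$$U_\omega(s)=s\int_0^\infty e^{-st}\Big[\mathbb E\cos\big(\omega\cdot(X^\circ_t-X^\circ_0)\big)-e^{-\|\omega\|^2}\Big]\mathrm dt.$$
For $\Lambda\ge1$, let $\bar U_\Lambda$ be its average over $\omega\sim\mathcal N(0,(\Lambda/d)I)$.

As with random Fourier features (Rahimi and Recht, 2007), averaging turns the cosine into the Gaussian kernel $\exp(-\Lambda\|X^\circ_t-X^\circ_0\|^2/(2d))$. By Jensen's inequality and (4), the expectation of this kernel is at least $e^{-2\Lambda t}$. Together with Proposition 1, this gives
$$\bar U_\Lambda(s)\ge\frac s{s+2\Lambda}-\Big(1+\frac{2\Lambda}d\Big)^{-d/2}\quad(s>0),\qquad\bar U_\Lambda(r/4)\le32\mu\Lambda.\tag{11}$$
From now on, let $s=r/4$.

**The square-root bound.** By Bochner's theorem, $c_\phi(t)=\int\cos(t\xi)\,\varsigma(\mathrm d\xi)$ for a finite positive measure $\varsigma$. Hence
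$$u_\phi(s)=\int\frac{s^2}{s^2+\xi^2}\,\varsigma(\mathrm d\xi)\ge\min\{1,s^2/64\}\,u_\phi(8).$$
The same inequality passes to $\bar U_1$. By (11), $\bar U_1(8)\ge\frac45-3^{-1/2}>\frac15$, so $\min\{1,s^2/64\}\le160\mu$. As $\mu\le10^{-5}$, we conclude that $s\le1$ and $r\le405\sqrt\mu$.

**The dimension-dependent bounds.** Suppose $\Lambda\ge1$ satisfies
$$(1+2\Lambda/d)^{-d/2}\le\mu\Lambda.\tag{12}$$
Since $s\le\Lambda$, (11) gives $s/(3\Lambda)\le33\mu\Lambda$, that is, $r\le396\,\mu\Lambda^2$.

The choice $\Lambda=d\mu^{-2/(d+2)}$ satisfies (12), since the left side is then at most $\mu^{d/(d+2)}$. This completes (i).

For (ii), take $\Lambda=2\log(1/\mu)\le d$. The inequality $1+2\tau\ge3^\tau$ on $[0,1]$ bounds the left side of (12) by $3^{-\Lambda/2}\le\mu$.

**Linear samplers.** Here $X^\circ$ is a Gaussian process. Let $\rho_i(t)$ be the autocorrelation of its $i$th coordinate. For $\phi_i=\frac12\cos x^i$,
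$$c_{\phi_i}(t)=\frac{\cosh\rho_i(t)-1}{4e}\ge\frac{\rho_i(t)^2}{8e}.$$
By (4), $d^{-1}\sum_i\rho_i(t)\ge1-2t$. Proposition 1, Jensen's inequality and $s\le1$ give
$$4\mu\ge\frac1d\sum_{i=1}^du_{\phi_i}(s)\ge\frac s{8e}\int_0^{1/2}e^{-st}(1-2t)^2\mathrm dt\ge\frac s{48e^{3/2}}.$$
Thus $r\le768e^{3/2}\mu\le3500\mu$, which is (iii). ∎

### A.3 Proof of Theorem 2

In this section $C$ denotes constants that depend only on $d$. We take $c_d$ small enough that $\lambda\le\frac14$. Write $\Delta_t=\theta_t-\theta_\star$ and $\mathcal K_t=\mathrm{KL}(\nu_t|\bar\pi_{\theta_t})$, and let $\nu^x_t$ be the $x$-marginal of $\nu_t$. Let $I_x$ and $I_v$ be the parts of $I(\nu_t|\bar\pi_{\theta_t})$ that come from $\nabla_x$ and $\nabla_v$. Laplacians are written $\Delta_x$ and $\Delta_v$.

By (1), tensorisation, Jensen's inequality and the Gaussian Talagrand inequality,
$$\mathcal K_t\le I_x+\tfrac12I_v,\qquad\mathrm{KL}(\nu^x_t|\pi_{\theta_t})\le I_x,\qquad\|\mathbb EV_t\|^2\le2\mathcal K_t.\tag{13}$$

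**Step 1: well-posedness.** The sampler drift has linear growth and is uniformly Lipschitz in $\theta$. For a bounded parameter path on $[0,T]$, the variable $\sup_{t\le T}\|Z_t\|$ therefore has all exponential moments.

The Lipschitz constant of the drift in $z$, on a ball, grows at most linearly with the radius. Pathwise Grönwall estimates and these exponential moments then bound $\mathbb E\|Z_t-\tilde Z_t\|$ by a multiple of $\int_0^t\|\theta_\tau-\tilde\theta_\tau\|\mathrm d\tau$, for synchronously coupled solutions driven by two bounded paths.

Since $\nabla_\theta E$ is Lipschitz, Picard iteration on the parameter path gives a unique local solution. Linear growth makes it global.

**Step 2: dissipation and part (ii).** We use the following standard fact. Consider a diffusion with constant non-degenerate noise and drift in $L^2(\nu_t\,\mathrm dt)$ on bounded time intervals, whose initial law has finite entropy and second moment. Its Fisher information is locally integrable in time (Bogachev et al., 2015, Section 7.4). Its entropy is then absolutely continuous and obeys the chain rule along the Fokker–Planck equation (Ambrosio et al., 2008, Chapter 10).

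Up to a constant, $\mathcal F_t=\int H(\theta_t,\cdot)\,\mathrm d\nu_t+\int\nu_t\log\nu_t$. The sampler drift is $-\mathrm D\nabla_zH+J$, where $J=(\mathsf Wv,(\mathcal S_\theta w_j)_j)$. Since
$$J\cdot\nabla_zH=\sum_jv^j\,\nabla\cdot w_j=\nabla_z\cdot J,$$
the field $J$ contributes nothing to $\dot{\mathcal F}_t$. Thus, for almost every $t$,
$$\dot{\mathcal F}_t=-\eta\|G_t\|^2-I_x-\lambda I_v.\tag{14}$$
With $\eta=0$, this identity shows that the frozen sampler preserves $\bar\pi_\theta$.

By A1, (1) and (13), $\|G_t-\nabla\ell(\theta_t)\|\le W_2(\nu^x_t,\pi_{\theta_t})\le2\sqrt{I_x}$. Strong convexity of $\ell$ then gives
$$\mathcal F_t\le\frac{\|\nabla\ell(\theta_t)\|^2}{2\mu}+\mathcal K_t\le\frac{\|G_t\|^2}\mu+\frac5\mu I_x+\frac12I_v.\tag{15}$$
Since $\eta\mu=4\lambda$, (14) and (15) prove (ii).

**Step 3: the speed bound in (i).** We use the forward–backward martingale decomposition of Lyons and Zheng (1988). Horváth et al. (2012) prove a related diffusive bound for self-repellent polymers.

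Fix $\theta$ and run the sampler in equilibrium. Let $\omega_j$ be the frequency of $w_j$, and put
$$\Gamma(x,v)=\sum_j\frac{v^jw_j(x)}{1+\|\omega_j\|^2},\qquad\text{so that}\quad(1-\Delta_x)\Gamma=\mathsf Wv.$$
For each $x$ and standard Gaussian $v$, (6) shows that $\|\Gamma\|^2$, $\|\nabla_x\Gamma\|_{\mathrm{HS}}^2$ and $\|\nabla_v\Gamma\|_{\mathrm{HS}}^2$ each have mean at most $d$.

The generator is $\mathcal L+J\cdot\nabla_z$, where
$$\mathcal L=\Delta_x-\nabla_xE\cdot\nabla_x+\lambda(\Delta_v-v\cdot\nabla_v).$$
A stationary diffusion with constant non-degenerate $\mathrm D$ and square-integrable drift $b$ has time reversal with drift $-b+2\mathrm D\nabla\log\bar\pi_\theta$ (Föllmer, 1986). The reversed generator is therefore $\mathcal L-J\cdot\nabla_z$.

Apply Itô's formula to $\Gamma$ in both time directions and add the results. This expresses $-2\int_0^t\mathcal L\Gamma(Z_\tau)\mathrm d\tau$ as the sum of two martingale increments, each with second moment at most $4d\,t$. Hence
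$$\mathbb E\Big\|\int_0^t\mathcal L\Gamma(Z_\tau)\,\mathrm d\tau\Big\|^2\le4d\,t.$$

The drift of $X$ can be written as
$$-\nabla_xE+\mathsf Wv=-\mathcal L\Gamma+\big[(1-\lambda)\Gamma-(\nabla_xE\cdot\nabla_x)\Gamma-\nabla_xE\big].$$
The bracket has $L^2(\bar\pi_\theta)$ norm at most $C$, because $\pi_\theta(\|\nabla_xE\|^2)=\pi_\theta(\Delta_xE)\le2d$. So $\mathbb E\|X_t-X_0\|^2\le C(t+t^2)$. By (1), this quantity is also at most $8d$, which proves (i).

**Step 4: approximating the transport field.**

**Lemma A.2.** *There is a matrix $\mathsf C\in\mathbb R^{n\times d_\theta}$, with $\|\mathsf C\|^2\le CR^{d+6}\Omega^{\bar d-6}$, such that the following holds. For every unit vector $a\in\mathbb R^{d_\theta}$ there is a smooth function $\psi_a$ with*
$$\mathcal S_{\theta_\star}\nabla\psi_a=a\cdot\nabla_\theta E(\theta_\star,\cdot),\qquad\|\nabla\psi_a\|_\infty\le2,$$
*and the error $f_a=\mathsf W\mathsf Ca-\nabla\psi_a$ satisfies*
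$$\|f_a\|_\infty\le C,\qquad\pi_{\theta_\star}(\|f_a\|^2)\le CR^{d+4}\Omega^{-4}.$$

*Proof.* Put $U=E(\theta_\star,\cdot)$ and $\varphi=a\cdot\nabla_\theta E(\theta_\star,\cdot)$. The function $\varphi$ is 1-Lipschitz and has $\pi_{\theta_\star}$-mean zero.

Let $Y^x$ be the overdamped Langevin diffusion for $U$, started at $x$. Synchronous copies contract at rate $\frac12$, so
$$\psi_a(x)=-\int_0^\infty\mathbb E\varphi(Y^x_t)\,\mathrm dt$$
converges and is 2-Lipschitz. It solves $\Delta_x\psi_a=\varphi+\nabla U\cdot\nabla\psi_a$, and is smooth by elliptic regularity.

Let $x_0$ minimise $U$, and let $\mathbb B_\varrho$ be the ball of radius $\varrho$ about $x_0$. Subtract a constant so that $\psi_a(x_0)=0$. By A1,
$$\pi_{\theta_\star}(x)\le e^{-\|x-x_0\|^2/4},\qquad|\psi_a|+|\varphi|+\|\nabla U\|\le C(1+\|x-x_0\|).$$
Summing the interior elliptic estimate over balls of a fixed small radius gives, for $\varrho\ge1$,
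$$\|f\|_{H^2(\mathbb B_\varrho)}\le C\big(\|\Delta_xf\|_{L^2(\mathbb B_{\varrho+1})}+\|f\|_{L^2(\mathbb B_{\varrho+1})}\big).$$
Applied to $\psi_a$, this yields $\|\psi_a\|_{H^2(\mathbb B_{2R+1})}\le CR^{d/2+1}$. Next apply it to $\partial_i\psi_a$, using
$$\Delta_x\partial_i\psi_a=\partial_i\varphi+\nabla\partial_iU\cdot\nabla\psi_a+\nabla U\cdot\nabla\partial_i\psi_a.$$
We obtain $\|\nabla\psi_a\|_{H^2(\mathbb B_{2R})}^2\le CR^{d+4}$.

Multiply $\nabla\psi_a$ by a standard cutoff with values in $[0,1]$, equal to one on $\mathbb B_R$ and supported in $\mathbb B_{2R}$. Extend the result with period $2\pi R$ in each coordinate, and call it $\tilde w$. Then $\|\tilde w\|_\infty\le2$, and by Parseval's identity
$$\tilde w(x)=\sum_{\omega\in R^{-1}\mathbb Z^d}\hat w_\omega e^{\mathrm i\omega\cdot x},\qquad\sum_\omega(1+\|\omega\|^2)^2\|\hat w_\omega\|^2\le CR^4.\tag{16}$$

Fix a smooth even function $\mathfrak m:\mathbb R^d\to[0,1]$, equal to one on the unit ball and supported in the ball of radius two. Put
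$$w=\sum_\omega\mathfrak m(\omega/\Omega)\,\hat w_\omega e^{\mathrm i\omega\cdot x}.$$
This is the convolution of $\tilde w$ with a kernel of $L^1$ norm $C$, so $\|w\|_\infty\le C$.

The field $w$ is real, has frequencies in $\Xi$, and depends linearly on $a$. Taking real parts term by term writes it as $\mathsf W\mathsf Ca$, with
$$\|\mathsf Ca\|^2\le\sum_{\omega\in\Xi}\frac{\|\hat w_\omega\|^2}{\kappa_\omega^2}\le C\Sigma R^4.$$
Comparison with an integral gives $\Sigma\le CR^d\Omega^{\bar d-6}\log(e\Omega)\le CR^{d+2}\Omega^{\bar d-6}$. This proves the bound on $\mathsf C$.

By (16), the integral of $\|w-\tilde w\|^2$ over one period cell is at most $CR^{d+4}\Omega^{-4}$. The periodisation of $\pi_{\theta_\star}$ has density at most $C$, so the same bound holds for $\pi_{\theta_\star}(\|w-\tilde w\|^2)$. Finally,
$$\pi_{\theta_\star}(\|\tilde w-\nabla\psi_a\|^2)\le16\,\pi_{\theta_\star}(\mathbb B_R^c)\le Ce^{-R^2/8}=C\mu\le C\Omega^{-4}.\qquad∎$$

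**Step 5: a momentum stored in the sampler.** Assume $\mathcal F_{t_0}\le\mu^{3/2}$ and let $t\ge t_0$. Since $\mathcal F_t$ is non-increasing and $\sqrt\mu\le\Omega^{-4}$,
$$\|\Delta_t\|^2\le2\Omega^{-4},\qquad\mathcal K_t\le\Omega^{-4}.\tag{17}$$
Put $y_t=\mathsf C^\top\mathbb EV_t$, and define $\zeta_t$ by
$$\dot y_t=G_t-\nabla\ell(\theta_t)-\lambda y_t+\zeta_t.$$
We claim that
$$\|\zeta_t\|^2\le\varepsilon^2I_x,\qquad\varepsilon^2:=CR^{d+4}\Omega^{-4}.\tag{18}$$

For a unit vector $a$, the equation for $V$ in (7) gives $a\cdot\zeta_t=\nu^x_t(\mathcal S_{\theta_t}f_a)+\nu^x_t(k_a)$, where
$$k_a=\mathcal S_{\theta_t}\nabla\psi_a-a\cdot\big(\nabla_\theta E(\theta_t,\cdot)-\nabla\ell(\theta_t)\big).$$
The function $k_a$ has $\pi_{\theta_t}$-mean zero. By the equation for $\psi_a$,
$$k_a=\big(\nabla_xE(\theta_\star,\cdot)-\nabla_xE(\theta_t,\cdot)\big)\cdot\nabla\psi_a+a\cdot\big(\nabla_\theta E(\theta_\star,\cdot)-\nabla_\theta E(\theta_t,\cdot)\big)+a\cdot\nabla\ell(\theta_t).$$
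Hence $\|k_a\|_\infty\le6\|\Delta_t\|$. Pinsker's inequality and (13) give $|\nu^x_t(k_a)|\le9\|\Delta_t\|\sqrt{I_x}$.

The field $f_a$ is bounded and its divergence has linear growth, so we may integrate by parts:
$$|\nu^x_t(\mathcal S_{\theta_t}f_a)|=\Big|\int f_a\cdot\nabla_x\log\frac{\nu_t}{\bar\pi_{\theta_t}}\,\mathrm d\nu_t\Big|\le\|f_a\|_{L^2(\nu^x_t)}\sqrt{I_x}.$$
For any two densities, $\|\sqrt\nu-\sqrt\pi\|_{L^2}^2\le\mathrm{KL}(\nu|\pi)$. Also $\mathrm{KL}(\pi_{\theta_t}|\pi_{\theta_\star})\le\|\Delta_t\|^2$, by (1) and A1. The triangle inequality in $L^2$ then gives
$$\|f_a\|_{L^2(\nu^x_t)}\le\|f_a\|_{L^2(\pi_{\theta_\star})}+\|f_a\|_\infty\big(\sqrt{\mathcal K_t}+\|\Delta_t\|\big).$$
Lemma A.2 and (17) now prove (18).

**Step 6: part (iii).** Recall that $\lambda=c_dR^{-(d+4)}\mu\Omega^4$ and $\mu\Omega^{\bar d+2}=1$. For $c_d$ small enough we therefore have
$$\lambda\varepsilon^2\le\mu/4,\qquad\lambda^2\|\mathsf C\|^2\le\mu/16.$$
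By (13), $\lambda^2\|y_t\|^2\le\mu\mathcal K_t/8$, and so
$$\lambda|\langle\Delta_t,y_t\rangle|\le\tfrac\mu8\|\Delta_t\|^2+\tfrac14\mathcal K_t\le\tfrac14\mathcal F_t.\tag{19}$$

As in hypocoercivity (Dolbeault et al., 2015), we add a cross term and set $\mathcal V_t=\mathcal F_t+\lambda\langle\Delta_t,y_t\rangle$. By (19), $\frac34\mathcal F_t\le\mathcal V_t\le\frac54\mathcal F_t$. By (14),
$$\dot{\mathcal V}_t=-\eta\|G_t\|^2-I_x-\lambda I_v-\lambda\eta\langle G_t,y_t\rangle+\lambda\big\langle\Delta_t,\ G_t-\nabla\ell(\theta_t)-\lambda y_t+\zeta_t\big\rangle.$$
Using $\eta=4\lambda/\mu$, Young's inequality, strong convexity, (18) and (19), we have
$$\begin{aligned}\lambda\eta|\langle G_t,y_t\rangle|&\le\tfrac\eta2\|G_t\|^2+\tfrac\lambda4\mathcal K_t,\\ \lambda|\langle\Delta_t,G_t\rangle|&\le\tfrac\eta2\|G_t\|^2+\tfrac{\lambda\mu}8\|\Delta_t\|^2,\\ -\lambda\langle\Delta_t,\nabla\ell(\theta_t)\rangle&\le-\lambda\big(\ell(\theta_t)-\ell(\theta_\star)\big)-\tfrac{\lambda\mu}2\|\Delta_t\|^2,\\ \lambda^2|\langle\Delta_t,y_t\rangle|&\le\tfrac{\lambda\mu}8\|\Delta_t\|^2+\tfrac\lambda4\mathcal K_t,\\ \lambda|\langle\Delta_t,\zeta_t\rangle|&\le\tfrac12I_x+\tfrac{\lambda\mu}8\|\Delta_t\|^2.\end{aligned}$$
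Since $\lambda\le\frac14$, (13) gives $\frac12I_x+\lambda I_v\ge2\lambda\mathcal K_t$. Adding these bounds yields
$$\dot{\mathcal V}_t\le-\lambda\mathcal F_t\le-\tfrac45\lambda\mathcal V_t.$$
Grönwall's lemma proves (iii). ∎

### A.4 Proof of Theorem 3

The upper bound on $r_\star$ follows from Theorem 1(i).

For the lower bound, start (7) with $\nu_0=\bar\pi_{\theta_0}$. This law has all exponential moments, and $\mathcal F_0=\ell(\theta_0)-\ell(\theta_\star)\le\|\theta_0-\theta_\star\|^2$. If $\|\theta_0-\theta_\star\|\le\mu^{3/4}$, Theorem 2(iii) gives
$$\|\theta_t-\theta_\star\|\le\sqrt{\frac{10}{3\mu}}\;e^{-2\lambda t/5}\,\|\theta_0-\theta_\star\|.$$
Now multiply $\Psi$, $\mathrm D$ and $\mathrm Q$ by $\min\{1,4d/C_d\}$. This slows the clock by a factor that depends only on $d$, and by Theorem 2(i) the resulting pair is admissible. Its rate is at least $c_d'\,\mu^{\beta_d}\log^{-(d+4)/2}(1/\mu)$.

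Finally, PGD is (7) with $\eta=1$ and no auxiliary variables. In that case (14) and (15) give $\dot{\mathcal F}_t\le-(\mu/5)\mathcal F_t$, which is the argument of Caprio et al. (2025). PGD therefore has rate $\mu/10$, and Theorem 1(iii) gives the matching bound for linear samplers. ∎
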